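# An Elementary Proof of the PAC-Bayes Theorem for Sample-Compressed Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the PAC-Bayes theorem of Laviolette and Marchand (2007) for stochastic averages of sample-compressed classifiers, with the original constants and in the original generality. The earlier proofs rely on the formula for the binomial distribution, on the joint convexity of the Kullback-Leibler divergence, and on two applications of Jensen's inequality. The present proof needs only Markov's inequality and $\ln x\le x-1$. It tests every classifier with one common likelihood ratio, determined by the Gibbs classifier, and averages the result. The same argument gives the known bounds for consistent classifiers and for classifiers that can abstain.

**Keywords:** PAC-Bayes, risk bounds, sample-compression, Gibbs classifiers, elementary proofs

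## 1. Introduction

PAC-Bayes theory, which goes back to McAllester (1999), bounds the risk of a *Gibbs classifier*: a rule that draws a classifier from a *posterior* distribution each time it must predict. The bound involves the training error of this rule and the divergence from the posterior to a *prior* fixed in advance. Its most familiar form is due to Seeger (2002) and Langford (2005).

Laviolette and Marchand (2007) carried this result over to the sample-compression setting of Littlestone and Warmuth (1986), where a classifier is rebuilt from a few training examples and a message. Their posteriors may mix compression sequences of all sizes, and the bound pays only for an average size. Later treatments, such as those of Germain et al. (2015) and Leblanc et al. (2025), pay for the largest allowed size instead, and so do not contain their theorem.

The simplest proof scheme that we know for bounds of this type is the four-step argument of Bégin et al. (2016), which distills those of Seeger (2002), Maurer (2004), Banerjee (2006), and Germain et al. (2009). It adapts readily to the theorem of Laviolette and Marchand. Like their own proof, it first controls the divergence between the empirical and true risks of each individual classifier by a binomial calculation. It then passes to the Gibbs classifier by joint convexity.

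In this paper, we show that these two steps can be dropped together. The first amounts to choosing the best likelihood ratio for each classifier separately, and the second gives back what was gained by doing so. If we use the likelihood ratio of the Gibbs classifier from the start, the errors and the risk of each classifier enter linearly, and it only remains to take an expectation.

The devices that we combine are known. The reciprocal of the probability of the observed error count comes from Langford (2005) and is also the starting point of Laviolette and Marchand (2007). Bounding a probability by the mean of a product is the method of Chernoff (1952). Catoni (2007) used such products to obtain PAC-Bayes bounds with a parameter fixed in advance, and Germain et al. (2009) observed that the best parameter yields the Kullback-Leibler divergence. That parameter depends on the data, so it cannot simply be substituted (Foong et al., 2021). Hellström and Guedj (2024) select it through a union bound, at the price of a larger constant. Rodríguez-Gálvez et al. (2024) obtain bounds valid for all parameter values, including linear ones, but deduce them from the PAC-Bayes theorem. Our contribution is the direct route: Langford's quantity does not involve the parameter, so the parameter may be chosen last, and the theorem follows from one pointwise inequality.

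After fixing notation in Section 2, we recall the four-step argument in Section 3. Section 4 contains the main theorem and its complete proof, which we compare with the earlier proofs in Section 5. Section 6 treats consistent classifiers and classifiers that can abstain, and Section 7 concludes.

## 2. Basic Definitions

An example is a pair $(\mathbf x,y)\in\mathcal X\times\{-1,+1\}$. The training sequence $S$ consists of $m\ge1$ examples drawn independently from an unknown distribution $D$. The *risk* $R(h)$ of a classifier $h$ is the probability that $h(\mathbf x)\ne y$ under $D$. Its *empirical risk* $R_S(h)$ is the fraction of $S$ that it misclassifies.

If a distribution $Q$ has a density $w$ with respect to a distribution $P$, we write
$$\mathrm{KL}(Q\|P)\stackrel{\text{def}}{=}\mathop{\mathbf E}_{Q}\ln w ,$$
and otherwise $\mathrm{KL}(Q\|P)=+\infty$. For $q,p\in[0,1]$, we write
$$\mathrm{kl}(q\|p)\stackrel{\text{def}}{=}q\ln\frac qp+(1-q)\ln\frac{1-q}{1-p}.$$
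We use the conventions $0\ln0=0$ and $0^0=1$, and we read a ratio of two vanishing probabilities as $1$. As usual, all functions and families of distributions are taken to be measurable.

## 3. The Four-Step Proof in the Data-Independent Setting

This section serves only for comparison. Suppose that a set of classifiers and a prior $P$ on it are chosen before $S$ is drawn. The Gibbs classifier $G_Q$ has risks $R(G_Q)=\mathbf E_{h\sim Q}R(h)$ and $R_S(G_Q)=\mathbf E_{h\sim Q}R_S(h)$.

**Theorem 1** (Seeger, 2002; Langford, 2005) *For every $\delta\in(0,1]$,*
$$\Pr_{S\sim D^m}\left(\forall Q\colon\ \mathrm{kl}(R_S(G_Q)\|R(G_Q))\le\frac1m\left[\mathrm{KL}(Q\|P)+\ln\frac{m+1}\delta\right]\right)\ge1-\delta .$$

The four-step proof combines Markov's inequality with three facts, each of which needs its own argument.

1. *Joint convexity.* By the log-sum inequality (Cover and Thomas, 1991), $\mathrm{kl}$ is convex in its pair of arguments. Jensen's inequality in two variables then gives
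$$\mathrm{kl}(R_S(G_Q)\|R(G_Q))\le\mathop{\mathbf E}_{h\sim Q}\mathrm{kl}(R_S(h)\|R(h)).$$
2. *Change of measure* (Donsker and Varadhan, 1975). A second use of Jensen's inequality gives $\mathbf E_Qf\le\mathrm{KL}(Q\|P)+\ln\mathbf E_Pe^f$.
3. *The binomial moment.* For $0<R(h)<1$, the formula for the binomial distribution gives
$$\mathop{\mathbf E}_{S\sim D^m}e^{m\,\mathrm{kl}(R_S(h)\|R(h))}=\sum_{j=0}^m\binom mj\Big(\frac jm\Big)^j\Big(1-\frac jm\Big)^{m-j}\le m+1 .$$

The next section invokes neither these facts nor Theorem 1.

## 4. An Elementary Proof for the Sample-Compression Setting

Let $\mathcal I$ be the set of the $2^m$ increasing vectors of indices from $\{1,\dots,m\}$. A vector $\mathbf i\in\mathcal I$ of length $|\mathbf i|$ splits $S$ into the *compression sequence* $S_{\mathbf i}$ and the sequence $S_{\bar{\mathbf i}}$ of remaining examples. The following objects are fixed before $S$ is drawn:

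- a distribution $P_{\mathcal I}$ on $\mathcal I$;
- for every possible compression sequence, a set $\mathcal M(S_{\mathbf i})$ of *messages*, discrete or continuous, and a distribution $P_{\mathcal M(S_{\mathbf i})}$ on it;
- a *reconstruction function* $\mathcal R$ that turns $S_{\mathbf i}$ and $\sigma\in\mathcal M(S_{\mathbf i})$ into a classifier $\mathcal R(\sigma,S_{\mathbf i})$.

The prior on pairs $(\mathbf i,\sigma)$ is
$$P_S(\mathbf i,\sigma)=P_{\mathcal I}(\mathbf i)\,P_{\mathcal M(S_{\mathbf i})}(\sigma).\tag{1}$$
A posterior $Q$ is any distribution on these pairs, and its dependence on $S$ is unrestricted.

Given $S$, we attach three numbers to each pair $(\mathbf i,\sigma)$:
$$n\stackrel{\text{def}}{=}m-|\mathbf i|,\qquad k\stackrel{\text{def}}{=}\text{number of errors of }\mathcal R(\sigma,S_{\mathbf i})\text{ on }S_{\bar{\mathbf i}},\qquad r\stackrel{\text{def}}{=}R(\mathcal R(\sigma,S_{\mathbf i})).$$
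The empirical and true risks of the Gibbs classifier, abbreviated $q$ and $p$, are
$$q=R_S(G_Q)\stackrel{\text{def}}{=}\mathop{\mathbf E}_Q\frac kn,\qquad p=R(G_Q)\stackrel{\text{def}}{=}\mathop{\mathbf E}_Qr .$$
If $Q$ gives positive weight to $n=0$, the bound of Laviolette and Marchand is infinite and there is nothing to prove. We therefore consider posteriors under which $n\ge1$.

**Definition 2** *Given $Q$, let $N\stackrel{\text{def}}{=}1/\mathbf E_Q(1/n)$. The re-scaled posterior $\overline Q$ is the distribution with density $N/n$ with respect to $Q$. Its mean compression size is $d_{\overline Q}\stackrel{\text{def}}{=}\mathbf E_{\overline Q}|\mathbf i|$.*

Multiplying $n$, $k$, and $nr$ by this density gives
$$\mathop{\mathbf E}_{\overline Q}n=N,\qquad\mathop{\mathbf E}_{\overline Q}k=Nq,\qquad\mathop{\mathbf E}_{\overline Q}nr=Np.\tag{2}$$
In particular, $N=m-d_{\overline Q}$. We can now state the main theorem.

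**Theorem 3** (Laviolette and Marchand, 2007, Theorem 3) *Fix $\delta\in(0,1]$, a reconstruction function, and priors of the form given by Equation 1. Then*
$$\Pr_{S\sim D^m}\left(\forall Q\colon\ \mathrm{kl}(R_S(G_Q)\|R(G_Q))\le\frac1{m-d_{\overline Q}}\left[\mathrm{KL}(\overline Q\|P_S)+\ln\frac{m+1}\delta\right]\right)\ge1-\delta .$$

Theorem 1 is the special case where all compression sequences are empty. The training sequences for which we prove the bound are selected by the following quantity.

**Definition 4** *Given $S$ and $(\mathbf i,\sigma)$, let $B$ be the probability that $\mathcal R(\sigma,S_{\mathbf i})$ makes exactly $k$ errors on $n$ fresh examples drawn independently from $D$.*

The next lemma is Langford's counting argument, in the form used by Laviolette and Marchand. Its proof needs no formula for $B$.

**Lemma 5** *With probability at least $1-\delta$ over $S$, we have $\mathbf E_{P_S}(1/B)\le(m+1)/\delta$.*

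**Proof** By Equation 1, we may draw $\mathbf i$, $S_{\mathbf i}$, and $\sigma$ first, and $S_{\bar{\mathbf i}}$ last. Given the first three, $S_{\bar{\mathbf i}}$ is itself a fresh sample. Each value $j$ that $k$ takes with positive probability thus contributes $\Pr(k=j)/\Pr(k=j)=1$ to the conditional mean of $1/B$. There are at most $m+1$ such values, so $\mathbf E_S\mathbf E_{P_S}(1/B)\le m+1$. Markov's inequality gives the result. ■

**Proof of Theorem 3** Let $C=(m+1)/\delta$. By Lemma 5, it suffices to prove the bound for an arbitrary $S$ with $\mathbf E_{P_S}(1/B)\le C$ and an arbitrary $Q$. We may assume that $\mathrm{KL}(\overline Q\|P_S)$ is finite, so that $\overline Q$ has a density $w$ with respect to $P_S$. Put
$$a=\frac qp,\qquad b=\frac{1-q}{1-p},\qquad c=ra+(1-r)b,\qquad u=\frac1{CBw}.$$
Note that $a$ and $b$ are the same for all classifiers.

Give a fresh example the score $a$ if $\mathcal R(\sigma,S_{\mathbf i})$ misclassifies it, and $b$ otherwise. The product of $n$ independent scores is non-negative and has mean $c^n$. It equals $a^kb^{n-k}$ on an event of probability $B$. Hence
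$$B\,a^kb^{n-k}\le c^n.\tag{3}$$
Dividing by $CBw$, taking logarithms, and using $\ln x\le x-1$, we obtain
$$k\ln a+(n-k)\ln b-\ln w-\ln C\ \le\ n\ln c+\ln u\ \le\ n(c-1)+(u-1).\tag{4}$$
Now average under $\overline Q$. By Equation 2, the left-hand side has mean
$$N\,\mathrm{kl}(q\|p)-\mathrm{KL}(\overline Q\|P_S)-\ln C .$$
The right-hand side has mean at most zero, because
$$\mathop{\mathbf E}_{\overline Q}n(c-1)=N\big(pa+(1-p)b-1\big)=0\qquad\text{and}\qquad\mathop{\mathbf E}_{\overline Q}u\le\mathop{\mathbf E}_{P_S}\frac1{CB}\le1 .$$
Since $N=m-d_{\overline Q}$, this is the required bound.

It remains to check that the ratios and logarithms are defined. Almost surely under $\overline Q$, we have $w>0$, and also $B>0$ because $\mathbf E_{P_S}(1/B)$ is finite. If $p\in\{0,1\}$, then $r=p$ almost surely and $B>0$ forces $k=np$, so $q=p$ and $a=b=1$. If $a=0$, then $k=0$ almost surely, and if $b=0$, then $k=n$ almost surely. In every case, both sides of Equation 3 are almost surely positive and finite. ■

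## 5. Comparison with the Earlier Proofs

The four-step argument proves Theorem 3 through the chain
$$N\,\mathrm{kl}(q\|p)\le\mathop{\mathbf E}_{\overline Q}n\,\mathrm{kl}(k/n\|r)\le\mathrm{KL}(\overline Q\|P_S)+\ln\mathop{\mathbf E}_{P_S}e^{n\,\mathrm{kl}(k/n\|r)},$$
followed by Markov's inequality and the binomial moment. The original proof has the same structure, with $1/B$ in place of the exponential and a binomial estimate linking the two. The chain is short once the three facts of Section 3 are granted. The gain in Section 4 lies in how little has to be proved, so let us see what becomes of each fact.

*Joint convexity disappears*, and with it the log-sum inequality and Jensen's inequality in two variables. We never form the divergence $\mathrm{kl}(k/n\|r)$ of an individual classifier. The function $\mathrm{kl}$ occurs once in the proof, and only its definition is used.

*The binomial calculation disappears.* We use only that $k$ has at most $m+1$ values and that the mean of a product of independent scores is the product of their means.

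*The change of measure is no longer a separate step.* It survives as the term $u-1$ of Equation 4. This is a familiar way of proving that inequality, and here it shares a line with the rest of the argument.

To see why the first two facts disappear together, take $a=(k/n)/r$ and $b=(1-k/n)/(1-r)$ in Equation 3. Then $c=1$, and we get $\ln(1/B)\ge n\,\mathrm{kl}(k/n\|r)$, which is the binomial estimate of Laviolette and Marchand. This choice is optimal for each classifier, but the result is nonlinear in $k$ and $r$, and convexity is needed to average it. The common choice is weaker for each classifier, and its average is exactly what the theorem requires.

The proof even applies when $k$ is not binomial. Suppose that the examples are independent but have different distributions. Draw each fresh example from the distribution of the position $j\in\bar{\mathbf i}$ that it replaces, let $r_j$ be the probability of an error there, and let $r$ be the average of the $r_j$. With $c_j=r_ja+(1-r_j)b$, the term $n\ln c$ of Equation 4 becomes $\sum_j\ln c_j\le\sum_j(c_j-1)=n(c-1)$. Nothing else changes, so Theorem 3 holds with this meaning of $r$.

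## 6. Consistent Classifiers and Classifiers that Can Abstain

Laviolette and Marchand (2007) give separate proofs of two further results: their Theorem 9, for posteriors with no error outside the compression sequences, and their Theorem 10, for classifiers that can abstain. The latter builds on Seeger (2003) and uses a trinomial calculation. One extension of our argument covers both.

Suppose that a classifier applied to an example produces one of $t$ *outcomes*, such as "wrong", "correct", or "abstains". For a pair $(\mathbf i,\sigma)$, let $\mathbf k=(k_1,\dots,k_t)$ count the outcomes on $S_{\bar{\mathbf i}}$, and let $r_s$ now denote the probability of outcome $s$ under $D$. Put $q_s=\mathbf E_Q(k_s/n)$ and $p_s=\mathbf E_Qr_s$. By a *count prior*, we mean a function $\nu\ge0$ of $\mathbf k$, fixed before $S$ is drawn, such that
$$\sum_{k_1+\dots+k_t=n}\nu(\mathbf k)\le1\qquad\text{for }n=0,\dots,m.$$

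**Theorem 6** *Fix $\delta\in(0,1]$, a reconstruction function, priors of the form given by Equation 1, and a count prior $\nu$. Then*
$$\Pr_{S\sim D^m}\left(\forall Q\colon\ \sum_{s=1}^tq_s\ln\frac{q_s}{p_s}\le\frac1{m-d_{\overline Q}}\left[\mathrm{KL}(\overline Q\|P_S)+\mathop{\mathbf E}_{\overline Q}\ln\frac1{\delta\,\nu(\mathbf k)}\right]\right)\ge1-\delta .$$

**Proof** Let $B$ be the probability that $n$ fresh examples produce the counts $\mathbf k$. We read $\nu(\mathbf k)/B$ as $+\infty$ on the null event $B=0$. In the argument of Lemma 5, each possible count vector now contributes its weight $\nu$ to the conditional mean of $\nu(\mathbf k)/B$, so this mean is at most $1$. Thus $\mathbf E_{P_S}(\nu(\mathbf k)/B)\le1/\delta$ with probability at least $1-\delta$.

Fix such an $S$ and a $Q$ for which the bound is finite, and let $w$ be the density of $\overline Q$ with respect to $P_S$. Then $w$, $B$, and $\nu(\mathbf k)$ are positive $\overline Q$-almost surely. As before, $p_s=0$ implies $q_s=0$, and $q_s=0$ implies $k_s=0$ almost surely. Put
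$$a_s=\frac{q_s}{p_s},\qquad c=\sum_sr_sa_s,\qquad u=\frac{\delta\,\nu(\mathbf k)}{Bw}.$$
Giving outcome $s$ the score $a_s$ shows that $B\prod_sa_s^{k_s}\le c^n$. Therefore
$$\sum_sk_s\ln a_s-\ln w-\ln\frac1{\delta\,\nu(\mathbf k)}\le n(c-1)+(u-1).$$
Under $\overline Q$, the mean of $k_s$ is $Nq_s$, the mean of $n(c-1)$ is $N(\sum_sp_sa_s-1)=0$, and the mean of $u$ is at most $1$. Averaging gives the theorem. ■

For consistent classifiers, take $t=2$, and let $\nu$ be $1$ when there are no errors and $0$ otherwise. With probability at least $1-\delta$, every $Q$ with $R_S(G_Q)=0$ then satisfies
$$\ln\frac1{1-R(G_Q)}\le\frac1{m-d_{\overline Q}}\left[\mathrm{KL}(\overline Q\|P_S)+\ln\frac1\delta\right].$$
This is Theorem 9 of Laviolette and Marchand.

For classifiers that can abstain, take $t=3$. There are $(n+1)(n+2)/2$ count vectors with sum $n$, so the constant $\nu=2/((m+1)(m+2))$ is a count prior. The last term in the bracket becomes $\ln\frac{(m+1)(m+2)}{2\delta}$, and we obtain their Theorem 10.

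Finally, take $t=2$ and $\nu=1/(n+1)$. Averaging $\ln x\le x-1$ at $x=(n+1)/(N+1)$ gives $\mathbf E_{\overline Q}\ln(n+1)\le\ln(N+1)$. Hence the factor $m+1$ in Theorem 3 can be lowered to $m-d_{\overline Q}+1$.

## 7. Conclusion

We have proved the PAC-Bayes theorem for sample-compressed classifiers from a count of the possible numbers of errors and one pointwise inequality, Equation 4. Because all classifiers are given the same scores, linearity of expectation does the work previously done by a binomial estimate and joint convexity. The consistent case and the case with abstentions need only a different count.

The counting step does not give the factor $2\sqrt m$ that Maurer (2004) obtained in the data-independent setting from Stirling's formula. It would be interesting to reach that factor by an equally short argument.
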